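# A Short Proof of the Cucker–Wschebor Bounds for the Condition Number of Linear Programming

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $A$ be an $n\times m$ matrix with independent standard Gaussian entries, and let $\mathcal C(A)$ be the condition number of the conic system

$$Ax\le 0,\quad x\ne 0.$$

Cucker and Wschebor [2003] bounded all the moments of $\ln\mathcal C(A)$. We give an elementary proof of their theorem, valid for all $n$ and $m$, which also halves their bounds. It combines a union bound over the facets of a polytope with two estimates obtained from Jensen's inequality. The same argument gives $\mathbf E(\ln\mathcal C(A))\le\frac12\ln\min\{m,n\}+2.1$ whenever $n\ge 10m$ or $m\ge 2n$.

*Mathematics Subject Classification:* 65F35, 90C05, 60D05

## 1 Introduction

### 1.1 Condition of linear and conic systems

The precision needed to solve a numerical problem depends on the data as well as on their size. For linear equations this dependence has been measured, since von Neumann and Goldstine [1947] and Turing [1948], by the number $\|A\|\,\|A^{-1}\|$. Renegar [1995] showed that condition numbers also govern the running time of algorithms for linear programming.

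Let $A\in\mathbb R^{n\times m}$ have nonzero rows $a_1,\dots,a_n$, and put $u_i=a_i/\|a_i\|$. Define

$$\delta(A)=\min_{\|x\|=1}\ \max_{1\le i\le n}\langle u_i,x\rangle,\qquad \mathcal C(A)=\frac1{|\delta(A)|}\in[1,\infty].$$

The system $Ax\le0$ has a nonzero solution exactly when $\delta(A)\le 0$, so $\mathcal C(A)$ is large when feasibility is a close call. This condition number goes back to Goffin [1980] for feasible systems and to Cheung and Cucker [2001] in general.

### 1.2 Condition on the average

Since $\mathcal C(A)$ has no bound in terms of $n$ and $m$, one studies it for random data. Call $A$ *Gaussian* if its entries are independent $N(0,1)$ variables, and let $\Phi$ be their distribution function. Throughout the paper we write

$$k=\min\{m,n\},\qquad q=\max\Big\{3.2,\sqrt{\tfrac{3\ln(2n)}{m}}\Big\},\qquad K_0=\frac{e^3\sqrt2}{(e-1)\sqrt\pi\,\Phi(1)},$$

$$D=D(n,m)=\frac1{6qm}\Big(\frac em\Big)^{m/2}\Phi(1)^{n-2}\big(1+k^{m/2}\big)\big(K_0n^2m^{3/2}q^2\big)^k,$$

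$$\alpha=\tfrac12\ln m+\ln\max\{D,1\}.$$

One has $D\le1$ when either dimension is sufficiently larger than the other. The result we are concerned with is the following, in which we have merged the cases $D\le 1$ and $D>1$ of the original statement.

**Theorem 1 ([Cucker and Wschebor 2003], Main Theorem)** *For a Gaussian $n\times m$ matrix $A$,*

(i) $\displaystyle \mathbf E(\ln\mathcal C(A))\le 2\big(\alpha+\ln q+\min\{D,1\}\big)$,

(ii) $\displaystyle \mathbf E\big([\ln\mathcal C(A)]^\nu\big)\le 2\,\nu!\sum_{j=0}^\nu\frac{(\alpha+\ln q)^j}{j!}$ *for $\nu=2,3,\dots$*

The original proof fills most of a sixty-page paper. It smooths the process $x\mapsto\max_i\langle a_i,x\rangle$, counts the local minima with a Rice-type formula, and then removes the smoothing.

A shorter way to tail bounds was found by Cheung, Cucker and Hauser [2005], who work with $n\ge m$. They study extremal spherical caps and the rows that block them. Separate arguments for feasible and infeasible systems lead to a nonsingular $m\times m$ submatrix $A_S$ for which $\|A_S^{-1}(1,\dots,1)^{\mathrm T}\|$ is large. They estimate the probability of this and sum over $S$. A finer analysis of the same caps, using integration on Grassmann manifolds, gives a bound that does not involve $n$.

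**Theorem 2 ([Bürgisser, Cucker and Lotz 2010])** *For a Gaussian $n\times m$ matrix $A$ with $n\ge m\ge2$, one has $\mathbf E(\ln\mathcal C(A))\le2\ln m+3.31$.*

Bounds of order $\ln n$ and $\ln m$ also follow, respectively, from the methods of [Dunagan, Spielman and Teng 2011] and [Bürgisser and Amelunxen 2012]. These rest on volume estimates for neighbourhoods of boundaries of convex sets.

### 1.3 Main result

We prove Theorem 1 in the following stronger form.

**Main Theorem** *Let $m,n\ge1$ and let $A$ be a Gaussian $n\times m$ matrix. Then*

$$\mathbf P(\mathcal C(A)>t)\le\frac{D\sqrt m}{t}\qquad\text{for all }t\ge\sqrt m.\tag{1}$$

*Moreover,*

(i) $\displaystyle \mathbf E(\ln\mathcal C(A))\le\alpha+\min\{D,1\}$,

(ii) $\displaystyle \mathbf E\big([\ln\mathcal C(A)]^\nu\big)\le\nu!\sum_{j=0}^\nu\frac{\alpha^j}{j!}$ *for $\nu=2,3,\dots$*

*Remark 1* These are the bounds of Theorem 1 without the factor $2$ and the term $\ln q>0$, so Theorem 1 follows. They do not supersede Theorem 2, because $D$ is very large when $n$ is close to $m$.

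*Remark 2* The closest earlier argument is that of [Cheung, Cucker and Hauser 2005], and the union bound over sets of $m$ rows is taken from there. We simplify the two steps that feed it.

- Lemma 1 replaces the analysis of extremal caps and blocking sets. It covers feasible systems, infeasible systems and the case $n\le m$ at once.
- Lemma 2 replaces the estimate for inverse submatrices. It compares a simplex inscribed in the sphere with a Gaussian affine subspace, whose distance to the origin is read off from a centroid. No Jacobian or integral over a sphere is computed.

Several ingredients are known. Counting facets by conditioning on their vertices goes back to Rényi and Sulanke [1963]; for points on a sphere see [Bonnet and O'Reilly 2022]. The law of the distance to a Gaussian affine hull is classical; see [Miles 1971] and [Grote, Kabluchko and Thäle 2019, Theorem 2.7]. Harks and Prochno [2026] use the independence of the centroid to bound the distance from the origin to the boundary of a Gaussian polytope. The independence of the lengths and directions of the rows was already exploited by Cucker and Wschebor. Our proof does not depend on any result of these papers.

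Section 2 contains the one geometric fact we need. Section 3 derives the Main Theorem from it and from two short estimates, which are proved in Section 5. Section 4 records some consequences.

## 2 A geometric property of $\mathcal C(A)$

Let $K$ be the convex hull of $u_1,\dots,u_n$ and $\partial K$ its boundary in $\mathbb R^m$. We write $d$ for Euclidean distance.

**Lemma 1** *Let $\varepsilon>0$. If $\mathcal C(A)>1/\varepsilon$, then $d(0,\partial K)\le\varepsilon$.*

*Proof.* Suppose that the closed ball of radius $\varepsilon$ about the origin misses $\partial K$. Being connected, it is either contained in $K$ or disjoint from $K$. In the first case $\max_i\langle u_i,x\rangle\ge\varepsilon$ for every unit vector $x$, so $\delta(A)\ge\varepsilon$. In the second case a separating hyperplane provides a unit vector $x$ with $\max_i\langle u_i,x\rangle\le-\varepsilon$, so $\delta(A)\le-\varepsilon$. Either way $\mathcal C(A)\le1/\varepsilon$. □

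## 3 Proof of the Main Theorem

From now on $A$ is Gaussian. We put $r=m-k+1$, so that $1\le r\le m$.

### 3.1 Estimates for a simplex and for a cap

For a set $I$ of $k$ indices, let $\Delta_I$ be the convex hull of $\{u_i:i\in I\}$.

**Lemma 2** *For every $\varepsilon>0$,*

$$\mathbf P\big(d(0,\Delta_I)\le\varepsilon\big)\le\Big(\frac{ekm\,\varepsilon^2}{r}\Big)^{r/2}.$$

**Lemma 3** *If $m\ge2$, $\|x\|=1$ and $0<\varepsilon\le1/\sqrt m$, then $\mathbf P(\langle u_1,x\rangle\le\varepsilon)\le\Phi(\varepsilon\sqrt m)$.*

### 3.2 Bounding $\mathbf P(\mathcal C(A)>t)$

**Proposition 1** *For $t\ge\sqrt m$,*

$$\mathbf P(\mathcal C(A)>t)\le2\binom nk\,\Phi\Big(\frac{\sqrt m}t\Big)^{n-k}\Big(\frac{ekm}{rt^2}\Big)^{r/2}.$$

*Proof.* Put $\varepsilon=1/t$. If $m=1$, then $\mathcal C(A)=1$ and there is nothing to prove. If $n\le m$, then $K=\Delta_{\{1,\dots,n\}}$ and the claim follows from Lemmas 1 and 2.

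Let $n>m\ge2$. Almost surely any $m+1$ of the $u_i$ are affinely independent. Then $\partial K$ is the union of the facets of $K$, and each facet is some $\Delta_I$ with $|I|=m$. By Lemma 1, the event $\mathcal C(A)>t$ forces one of these facets to satisfy $d(0,\Delta_I)\le\varepsilon$.

Fix $I$, and condition on values of $(u_i)_{i\in I}$ with $d(0,\Delta_I)\le\varepsilon$. The hyperplane through these points has the form $\{y:\langle y,x\rangle=c\}$ with $\|x\|=1$ and $|c|\le\varepsilon$. If $\Delta_I$ is a facet, the other $n-m$ points lie on one side of this hyperplane. So either they all satisfy $\langle u_j,x\rangle\le\varepsilon$, or they all satisfy $\langle u_j,-x\rangle\le\varepsilon$. By independence and Lemma 3, this has conditional probability at most $2\Phi(\varepsilon\sqrt m)^{n-m}$. Multiply by the bound of Lemma 2 and sum over the $\binom nm$ sets $I$. □

### 3.3 Assembling the bounds

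*Proof of the Main Theorem.* Let $s=\sqrt m/t\le1$. The inequality $ez\le e^z$ at $z=m/r$ gives $(em/r)^{r/2}\le e^{m/2}$. Since $r=m-(k-1)$, it follows that

$$\Big(\frac{eks^2}{r}\Big)^{r/2}\le s\,e^{m/2}\Big(\frac km\Big)^{r/2}\le s\Big(\frac{ek}m\Big)^{m/2}m^{k-1}.$$

Using also $\binom nk\le n^k$, Proposition 1 yields

$$\mathbf P(\mathcal C(A)>t)\le2Bs,\qquad\text{where}\quad B=\frac1m\Big(\frac{ek}m\Big)^{m/2}\Phi(1)^{n-k}(nm)^k.$$

In the definition of $D$, use $\Phi(1)^{n-2}\ge\Phi(1)^n$, $1+k^{m/2}\ge k^{m/2}$ and $n^2m^{3/2}\ge nm$. As $K_0\Phi(1)=9.32\ldots$ and $q\ge3.2$, we get

$$D\ge\frac{(K_0\Phi(1)q^2)^k}{6q}\,B\ge\frac{9q^2}{6q}\,B\ge2B.$$

This proves (1). Taking $t=e^{\alpha+y}$ in (1), we obtain

$$\mathbf P(\ln\mathcal C(A)>\alpha+y)\le\min\{D,1\}\,e^{-y}\qquad(y\ge0).$$

Integration over $y$ gives (i). The same inequality shows that the nonnegative variable $\ln\mathcal C(A)$ is stochastically dominated by $\alpha$ plus a standard exponential variable. Therefore

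$$\mathbf E\big([\ln\mathcal C(A)]^\nu\big)\le\int_0^\infty(\alpha+y)^\nu e^{-y}\,dy=\sum_{j=0}^\nu\binom\nu j\alpha^j(\nu-j)!=\nu!\sum_{j=0}^\nu\frac{\alpha^j}{j!},$$

which is (ii). □

## 4 Further consequences

### 4.1 Dimensions differing by a constant factor

The comparison with $D$ discards much of the strength of the preceding estimates. Used directly, they show that a constant ratio between the dimensions is enough for a bound of order $\frac12\ln k$.

**Corollary 1** *Let $A$ be a Gaussian $n\times m$ matrix with $n\ge10m$ or $m\ge2n$. Then $\mathbf P(\mathcal C(A)>t)\le3\sqrt k/t$ for all $t>0$, and*

$$\mathbf E(\ln\mathcal C(A))\le\tfrac12\ln k+2.1.$$

*Proof.* The second claim follows from the first by integration, since $1+\ln3<2.1$. For the first we may assume $t>3\sqrt k$.

If $m\ge2n$, then $k=n$ and $r>m/2$. Lemmas 1 and 2 bound the probability by $(2en/t^2)^{r/2}\le\sqrt{2en}/t\le3\sqrt n/t$.

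If $c=n/m\ge10$, then $k=m$, $r=1$ and $\Phi(\sqrt m/t)\le\Phi(1/3)<0.64$. The function $ec\,(0.64)^{c-1}$ is decreasing for $c\ge10$ and is smaller than $1/2$ at $c=10$. Since $\binom nm\le(ec)^m$, Proposition 1 bounds the probability by $2\cdot2^{-m}\sqrt e\,m/t\le\sqrt e/t$. □

### 4.2 Renegar's condition number

Let $C_R(A)$ be Renegar's condition number. Cheung and Cucker [2002] proved that, for Gaussian $A$,

$$\mathbf E(\ln C_R(A))\le\mathbf E(\ln\mathcal C(A))+\tfrac52\ln n+\tfrac12\ln m+2\ln2.$$

Together with Corollary 1 this gives $\mathbf E(\ln C_R(A))\le\frac52\ln n+\ln m+3.5$ when $n\ge10m$.

## 5 Proof of Lemmas 2 and 3

### 5.1 Proof of Lemma 2

We may take $I=\{1,\dots,k\}$. Let $H$ be the affine hull of the Gaussian vectors $a_1,\dots,a_k$. Their centroid $b$ has law $N(0,\frac1k\mathrm{Id}_m)$. It is uncorrelated with the differences $a_i-a_1$, and hence independent of them. Almost surely these differences span a subspace $L$ of dimension $k-1$, and $H=b+L$. Thus $d(0,H)$ is the length of the projection of $b$ onto $L^\perp$, so $k\,d(0,H)^2$ has the $\chi^2$ law with $r$ degrees of freedom. In particular, for $\theta>0$,

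$$\mathbf E\,e^{-\theta d(0,H)^2}=\Big(1+\frac{2\theta}k\Big)^{-r/2}\le\Big(\frac k{2\theta}\Big)^{r/2}.\tag{2}$$

Now condition on $u_1,\dots,u_k$. The lengths $\rho_i=\|a_i\|$ are independent of these directions, and $\mathbf E\rho_i^2=m$. Write the point of $\Delta_I$ nearest the origin as a convex combination $p=\sum\lambda_iu_i$, and put $w=\sum\lambda_i/\rho_i$. Then $p/w=\sum\frac{\lambda_i}{w\rho_i}a_i$ lies in $H$. By convexity of $z\mapsto z^{-2}$,

$$d(0,H)^2\le\frac{\|p\|^2}{w^2}\le d(0,\Delta_I)^2\sum\lambda_i\rho_i^2.$$

The $\lambda_i$ depend only on the directions, so the conditional expectation of $d(0,H)^2$ is at most $m\,d(0,\Delta_I)^2$. Jensen's inequality, applied conditionally, gives

$$\mathbf E\,e^{-\theta m\,d(0,\Delta_I)^2}\le\mathbf E\,e^{-\theta d(0,H)^2}.$$

By Markov's inequality and (2),

$$\mathbf P\big(d(0,\Delta_I)\le\varepsilon\big)\le e^{\theta m\varepsilon^2}\Big(\frac k{2\theta}\Big)^{r/2}.$$

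Choose $\theta=r/(2m\varepsilon^2)$. □

### 5.2 Proof of Lemma 3

Write $a_1=gx+h$ with $h\perp x$. Then $g$ is $N(0,1)$ and independent of $h$, and $\mathbf E\|h\|\le\sqrt{m-1}\le\sqrt{m(1-\varepsilon^2)}$. The event $\langle u_1,x\rangle\le\varepsilon$ is the event $g\le\varepsilon\|h\|/\sqrt{1-\varepsilon^2}$. Since $\Phi$ is increasing and concave on $[0,\infty)$, Jensen's inequality gives

$$\mathbf P(\langle u_1,x\rangle\le\varepsilon)=\mathbf E\,\Phi\Big(\frac{\varepsilon\|h\|}{\sqrt{1-\varepsilon^2}}\Big)\le\Phi(\varepsilon\sqrt m).\qquad\square$$
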